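\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\epsilon}
\newcommand{\out}{\theta_{\mathrm{OUT}}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\algo}{\textsc{Shift-PG}}

\title{The Value of Off-Policy Feedback in Policy Gradient\\[4pt]
\large A Tight Trade-off between Trajectories and Re-evaluations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Variance-reduced policy gradient improves the $O(\eps^{-4})$ sample complexity of REINFORCE to $O(\eps^{-3})$ by re-evaluating trajectories under a second policy. We determine what these re-evaluations are worth. If the log-policy has $p+1$ bounded derivatives and the learner may make $m$ re-evaluations, the optimal number of trajectories for finding an $\eps$-stationary point is
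\[
\widetilde\Theta\Big(\eps^{-3}\min\big\{\eps^{-1/p},\;1+(m\eps^3)^{-1/(2p-1)}\big\}\Big).
\]
The upper bound is dimension-free. The lower bound holds in Markov decision processes with observed trajectories, bounded parameter-independent rewards and bounded scores. For analytic policies, which include the usual Gaussian and softmax classes, the advantage disappears up to logarithms. On-policy gradient estimates alone achieve $O(\eps^{-3}\log(1/\eps))$, while Gaussian policies require $\widetilde\Omega(\eps^{-3})$ trajectories even from a learner that knows the policy class and has unlimited computation.
\end{abstract}

\section{Introduction}

Policy gradient (PG) methods improve a parametric policy from sampled trajectories, and collecting these trajectories is often their main cost. The expected return $J:\R^d\to\R$ is nonconvex. The standard benchmark is therefore the number of trajectories needed to find an $\eps$-first-order stationary point ($\eps$-FOSP), by which we mean an output with
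\[
\E\|\nabla J(\out)\|\le\eps .
\]

Three dimension-free rates stand out. REINFORCE \citep{williams} needs $O(\eps^{-4})$ trajectories \citep{yuan}. With one more bounded derivative, N-PG-IGT reaches the exponent $3.5$ \citep{fatkhullin}. Variance-reduced methods, introduced to this setting by \citet{papini}, reach $O(\eps^{-3})$ through importance weights \citep{xu} or Hessian-vector products \citep{shen}. The last group uses a resource that the first two do not. After collecting a trajectory, it evaluates the policy on that trajectory again, at another parameter or to a higher order. We call this operation a \emph{re-evaluation}.

\citet{paczolay} obtained the $O(\eps^{-3})$ rate with their algorithm DEF-PG, which needs no bound on the variance of ordinary importance weights. They also proved an $\Omega(\eps^{-4})$ bound for one-policy feedback and an $\Omega(\eps^{-3})$ bound for coupled two-policy feedback, and read the gap as evidence that off-policy feedback helps. Their lower bounds hide states and actions and let the reward depend on the policy parameter. They left open whether such bounds hold in ordinary Markov decision processes (MDPs), under the assumptions of the upper bounds. This leads to the following question.

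\emph{In an ordinary MDP, how many trajectories does it take to find an $\eps$-FOSP with a given number of re-evaluations?}

We answer it up to logarithmic factors, for every budget and every order of smoothness. When the log-policy has $p+1$ bounded derivatives, the optimal number of trajectories with $m$ re-evaluations is
\begin{equation}\label{eq:main}
n_p^\star(\eps,m)=
\begin{cases}
\widetilde\Theta(\eps^{-3-1/p}) & \text{if } 0\le m\le\eps^{-1-1/p},\\
\widetilde\Theta\big((\eps^{-6p}/m)^{1/(2p-1)}\big) & \text{if } \eps^{-1-1/p}\le m\le\eps^{-3},\\
\widetilde\Theta(\eps^{-3}) & \text{if } m\ge\eps^{-3}.
\end{cases}
\end{equation}
Thus the exponents $4$, $3.5$ and $3$ are each optimal for the resources they use. The case $p=1$ proves the separation anticipated by \citet{paczolay}. Between its two ends, the product of the numbers of trajectories and re-evaluations is $\widetilde\Theta(\eps^{-6})$.

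The separation shrinks as the policy becomes smoother. For analytic policies we show that $O(\eps^{-3}\log(1/\eps))$ trajectories suffice with no re-evaluation at all. This covers Gaussian policies, which the guarantee of DEF-PG excludes. We also show that no learner does substantially better on Gaussian policies. For this class, importance weights and Hessians can improve the worst-case dependence on $\eps$ by logarithmic factors only.

Our algorithm estimates the change of the gradient from on-policy rollouts at randomly shifted parameters, and spends rare re-evaluations on removing the bias of that estimate. In stochastic optimization, the exponent $3+1/p$ without re-evaluation was first achieved by \citet{he}. Our contributions are the trade-off, the analytic case and the lower bounds. The lower bounds rest on a bounded smooth function in dimension $O(\log^2(1/\eps))$ whose stationary points lie behind a long chain of hidden keys.

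\section{Preliminaries}

\paragraph{Notation.} We write $[n]=\{1,\dots,n\}$. Vectors carry the Euclidean norm and higher derivatives the operator norm. A tilde hides powers of $\log(1/\eps)$.

\paragraph{Policy optimization.} We consider an MDP with discount factor $\gamma\in(0,1)$ and rewards $|R(s,a)|\le R_{\max}$. The policies $\pi_\theta$, $\theta\in\R^d$, have positive densities, and we assume the usual conditions for differentiating under the integral sign. Neither rewards nor transitions depend on $\theta$. The performance is $J(\theta)=\E\sum_{h\ge0}\gamma^hR(S_h,A_h)$, and $\Delta\le2R_{\max}/(1-\gamma)$ is a known bound on $\sup J-J(\theta_0)$.

As in \citet{paczolay}, an episode stops with probability $1-\gamma$ after each step. Let $P_\theta(\tau)$ be the density of the resulting trajectory, $|\tau|$ its length and $R(\tau)$ its total reward. Then $J(\theta)=\E_{\tau\sim P_\theta}R(\tau)$. The GPOMDP estimator \citep{baxter} is
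\[
\widehat g(\theta)=\sum_{h<|\tau|}R(S_h,A_h)\sum_{i\le h}\nabla\log\pi_\theta(A_i\mid S_i),\qquad\tau\sim P_\theta .
\]
Every occurrence of $\widehat g$ below uses a fresh trajectory.

\begin{proposition}[{\citealp[Section~4]{paczolay}}]\label{prop:var}
If $\E_{a\sim\pi_\theta(\cdot\mid s)}\|\nabla\log\pi_\theta(a\mid s)\|^2\le G^2$ for all $s$ and $\theta$, then $\widehat g(\theta)$ is unbiased for $\nabla J(\theta)$, with variance at most $\nu^2=8G^2R_{\max}^2/(1-\gamma)^3$.
\end{proposition}

\paragraph{Policy regularity.} We study two levels of regularity. Throughout, $p\ge1$ is an integer.

\begin{assumption}[$p$-smooth policy]\label{asm:smooth}
The map $\theta\mapsto\log\pi_\theta(a\mid s)$ is $C^{p+1}$, and $\|\nabla^j\log\pi_\theta(a\mid s)\|\le G^j$ for all $s,a,\theta$ and $1\le j\le p+1$.
\end{assumption}

The case $p=1$ is the standard assumption of bounded scores and Hessians. It implies the conditions under which DEF-PG is analyzed.

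\begin{assumption}[Analytic policy]\label{asm:analytic}
The score has second moment at most $G^2$ in every state. For all $s$, $a$ and real $\theta$, the map $\zeta\mapsto\pi_{\theta+\zeta}(a\mid s)$ extends holomorphically to the ball $\{\zeta\in\mathbb C^d:\|\zeta\|<1/G\}$, on which
\[
\int|\pi_{\theta+\zeta}(a\mid s)|\,da\le\exp(G^2\|\zeta\|^2).
\]
\end{assumption}

\begin{example}\label{ex:analytic}
Assumption~\ref{asm:analytic} holds for the following classes (Appendix~\ref{app:analytic}).
\begin{enumerate}
\item[(a)] Softmax policies whose logits are holomorphic on these balls and satisfy $|f_{\theta+\zeta}(s,a)-f_\theta(s,a)|\le G\|\zeta\|$.
\item[(b)] Gaussian policies $\mathcal N(\mu_\theta(s),\sigma^2I_k)$ whose means are holomorphic on these balls and satisfy $\|\mu_{\theta+\zeta}(s)-\mu_\theta(s)\|\le\sigma G\|\zeta\|/\sqrt k$.
\item[(c)] The policy $\mathcal N(0,e^{2\theta})$, with $G=2$. Its importance weights can have infinite variance \citep[Example~1]{paczolay}.
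\end{enumerate}
Cases (a) and (b) include linear models with bounded features. With $G$ depending on the architecture, they also include networks with real-analytic activations, inputs in a compact set and weights of the form $c\tanh\theta_i$.
\end{example}

\paragraph{Feedback model.} To count re-evaluations, we treat the policy as a program that the learner can run but not inspect.

\begin{definition}[Rollouts and re-evaluations]\label{def:model}
A learner is a randomized adaptive procedure, with unlimited memory and computation, that has two operations.
\begin{enumerate}
\item A \emph{rollout} at $\theta$ returns $\tau\sim P_\theta$, including its states, actions and rewards. It also returns $\pi_\theta(\cdot\mid s)$ and $\nabla\pi_\theta(\cdot\mid s)$ at the states of $\tau$.
\item A \emph{re-evaluation} of any stored trajectory at any $\theta'$ returns $\pi_{\theta'}(\cdot\mid s)$ and all its existing derivatives at the states of that trajectory.
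\end{enumerate}
For fixed $\gamma$, let $n_p^\star(\eps,m)$ be the least $n$ such that some learner finds an $\eps$-FOSP, with at most $n$ rollouts and $m$ re-evaluations in expectation, on every instance of any dimension that satisfies Assumption~\ref{asm:smooth} with $G=R_{\max}=1$.
\end{definition}

REINFORCE and N-PG-IGT have $m=0$. DEF-PG re-evaluates each trajectory of its recursive updates once.

\section{Algorithm}

A recursive gradient estimator must track the change of $\nabla J$ during a step from $\theta$ to $\theta+\eta u$, where $\|u\|=1$. This change is the increment of the one-variable function $f(y)=\nabla J(\theta+yu)$. A rollout gives a noisy value of $f$ at any point we choose. We therefore need a differentiation formula that has high order and amplifies noise as little as possible.

For $k\in[p]$ and a \emph{bandwidth} $B>0$, define
\[
\alpha_k=\frac{(2k-1)\pi}{2p},\qquad
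\omega_k=\frac1{2p^2\sin^2(\alpha_k/2)},\qquad
r_k=\frac pB\sin\alpha_k .
\]
The interpolation formula of \citet{riesz} states that every trigonometric polynomial $U$ of degree at most $p$ satisfies
\[
U'(0)=p\sum_{k=1}^p\omega_k(-1)^{k+1}\frac{U(\alpha_k)-U(-\alpha_k)}2 .
\]
Taking $U(y)=\sin(py)$ shows that $\omega$ is a probability vector. Taking $U(y)=\mathsf P(x+(p/B)\sin y)$ shows that every algebraic polynomial $\mathsf P$ of degree at most $p$ satisfies
\begin{equation}\label{eq:riesz}
\frac{\mathsf P'(x)}B=\sum_{k=1}^p\omega_k(-1)^{k+1}\frac{\mathsf P(x+r_k)-\mathsf P(x-r_k)}2 .
\end{equation}
The right-hand side can be sampled with two rollouts, whatever the value of $p$.

Let $\beta\in(0,1]$ be a momentum parameter and $\eta=\beta/B$ the step size. We draw $x$ uniformly from $[0,\eta]$ and use \eqref{eq:riesz} to estimate $(f(\eta)-f(0))/\beta$. The error of this \emph{shift rule} on a function $\phi$ is
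\[
\mathcal E_x[\phi]=\frac{\phi(\eta)-\phi(0)}\beta-\sum_{k=1}^p\omega_k(-1)^{k+1}\frac{\phi(x+r_k)-\phi(x-r_k)}2 .
\]

Re-evaluations let us estimate this error. For $\tau\sim P_\theta$, the function
\[
\phi_\tau(y)=R(\tau)\,\frac{P_{\theta+yu}(\tau)}{P_\theta(\tau)}\,\nabla\log P_{\theta+yu}(\tau)
\]
has mean $f(y)$, and the transition probabilities cancel from it. Hence $\mathcal E_x[\phi_\tau]$ is unbiased for $\mathcal E_x[f]$ and costs $2p+1$ first-order re-evaluations. Since $\phi_\tau$ is itself smooth, this correction has size about $B^{-p}$. It is enough to compute it in a fraction $B^{-2p}$ of the iterations. Algorithm~\ref{alg} combines these steps.

\begin{algorithm}[t]
\caption{\algo}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $\theta_0$, order $p$, bandwidth $B$, momentum $\beta$, correction probability $\varrho$, iterations $K$
\State $\eta\gets\beta/B$, and $v_0\gets$ the average of $\lceil1/\beta\rceil$ copies of $\widehat g(\theta_0)$
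\For{$t=0,\dots,K-1$}
\State $u\gets v_t/\|v_t\|$ (any unit vector if $v_t=0$), and $\theta_{t+1}\gets\theta_t+\eta u$
\State Draw $x$ uniformly from $[0,\eta]$ and $k\sim\omega$
\State $D_t\gets\frac12(-1)^{k+1}\big[\widehat g(\theta_t+(x+r_k)u)-\widehat g(\theta_t+(x-r_k)u)\big]$
\State With probability $\varrho$, sample $\tau\sim P_{\theta_t}$ and set $C_t\gets\mathcal E_x[\phi_\tau]/\varrho$; otherwise $C_t\gets0$
\State $v_{t+1}\gets(1-\beta)v_t+\beta\big(\widehat g(\theta_t)+D_t+C_t\big)$
\EndFor
\State \textbf{Output:} $\out=\theta_t$ for a uniformly random $t\in\{0,\dots,K-1\}$
\end{algorithmic}
\end{algorithm}

\section{Sample Complexity Upper Bounds}

We first bound the error of the shift rule. We then analyze \algo{} without and with corrections. The proofs are in Appendix~\ref{app:upper}.

\begin{lemma}[Error of the shift rule]\label{lem:shift}
Let $\phi$ be a vector-valued $C^p$ function on $\{|y|\le(p+1)/B\}$.
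\begin{enumerate}
\item[(i)] For $x$ uniform on $[0,\eta]$, we have $\|\E_x\mathcal E_x[\phi]\|\le2(e/B)^p\sup\|\phi^{(p)}\|$.
\item[(ii)] If $B\ge1$ and $\|\phi^{(j)}\|\le M$ for all $j\le p$, then $\|\mathcal E_x[\phi]\|\le(2(e/B)^p+e\beta)M$ for all $x\in[0,\eta]$.
\end{enumerate}
\end{lemma}

\paragraph{On-policy feedback.} With $\varrho=0$, the algorithm needs only unbiased gradient estimates. The exponent in the next result is that of \citet{he}. We need a constant that does not depend on $p$, because $p$ will grow with $1/\eps$.

\begin{proposition}\label{prop:oracle}
Suppose that $J$ is $C^{p+1}$ with $\|\nabla^2J\|\le L_1$ and $\|\nabla^{p+1}J\|\le L_p$. Suppose that $\widehat g$ is unbiased with variance at most $\nu^2$, and let $\eps\le\nu$. With $\varrho=0$ and suitable $B,\beta,K$, \algo{} finds an $\eps$-FOSP using
\[
O\left(\frac{\nu^2}{\eps^2}+\frac{\sqrt p\,\Delta\nu L_1}{\eps^3}+\frac{\Delta\nu^2L_p^{1/p}}{\eps^{3+1/p}}\right)
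\]
gradient estimates. The hidden constant is absolute.
\end{proposition}

Under Assumption~\ref{asm:analytic}, the performance extends holomorphically to a distance of order $\sqrt{1-\gamma}/G$ from the real parameters. A logarithmic choice of $p$ then gives the following.

\begin{theorem}[Analytic policies]\label{thm:analytic}
Let Assumption~\ref{asm:analytic} hold and let $\eps\le\nu$, with $\nu$ as in Proposition~\ref{prop:var}. With suitable parameters, \algo{} finds an $\eps$-FOSP using no re-evaluation and
\[
O\left(\frac{G^2R_{\max}^2}{(1-\gamma)^3\eps^2}+\frac{\Delta G^3R_{\max}^2}{(1-\gamma)^{7/2}\eps^3}\log\frac{3\nu}\eps\right)
\]
rollouts. The hidden constant is absolute.
\end{theorem}

For comparison, the leading term in the bound for DEF-PG scales as $\Delta(1-\gamma)^{-4}\eps^{-3}$, and that bound requires uniformly bounded scores.

\paragraph{A budget of re-evaluations.} Corrections allow a smaller bandwidth, and therefore longer steps.

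\begin{theorem}[Trade-off upper bound]\label{thm:upper}
Let Assumption~\ref{asm:smooth} hold and let $\eps$ be small enough. Put $B_0=\max\{1,4G(p+1)/(1-\gamma)\}$. With suitable parameters, \algo{} finds an $\eps$-FOSP under either of these budgets:
\begin{enumerate}
\item[(i)] $O(\eps^{-3-1/p})$ rollouts and no re-evaluation;
\item[(ii)] $O(B\eps^{-3})$ rollouts and $O(B^{1-2p}\eps^{-3})$ expected re-evaluations, for any $B\in[B_0,\eps^{-1/p}]$.
\end{enumerate}
The constants depend only on $p$, $G$, $R_{\max}$ and $\gamma$.
\end{theorem}

Table~\ref{tab} compares these bounds with the lower bounds of the next section.

\begin{table}[t]
\centering\small
\caption{Trajectories needed to find an $\eps$-FOSP. The upper bounds are Theorems~\ref{thm:analytic} and~\ref{thm:upper}; the third row is also attained by DEF-PG. The lower bounds are Theorems~\ref{thm:lower} and~\ref{thm:all}.}\label{tab}
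\begin{tabular}{llll}
\toprule
Policy&Re-evaluations&Upper&Lower\\
\midrule
$p$-smooth&$m\le\eps^{-1-1/p}$&$O(\eps^{-3-1/p})$&$\widetilde\Omega(\eps^{-3-1/p})$\\
$p$-smooth&$\eps^{-1-1/p}\le m\le\eps^{-3}$&$O((\eps^{-6p}/m)^{1/(2p-1)})$&$\widetilde\Omega((\eps^{-6p}/m)^{1/(2p-1)})$\\
$p$-smooth&$m\ge\eps^{-3}$&$O(\eps^{-3})$&$\widetilde\Omega(\eps^{-3})$\\
Analytic&any $m\ge0$&$O(\eps^{-3}\log(1/\eps))$&$\widetilde\Omega(\eps^{-3})$\\
\bottomrule
\end{tabular}
\end{table}

\section{Sample Complexity Lower Bounds}

We prove one lower bound for learners with a limited budget of re-evaluations and one for unrestricted learners. The two bounds use the same function, and their proofs are in Appendix~\ref{app:lower}.

\paragraph{A chain of hidden keys.} The function depends on $T$ strings, called keys. A point that encodes key $k$ receives a weak signal about key $k+1$. Every approximately stationary point encodes the last key.

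\begin{proposition}[Hard landscape]\label{prop:landscape}
Fix $p$. There is a constant $C_0$ such that the following holds for every large integer $\lambda$ and every power of two $T\in[2,4^\lambda]$. Put $q=16\lambda$ and $\Lambda=\lambda^{C_0}$.

There are a dimension $d=O(\lambda^2)$ with $q\le d$ and $2d+1\le\Lambda$, and maps $\widehat x_1,\dots,\widehat x_T:\R^d\to\{\pm1\}^q$. For any keys $x_1,\dots,x_T\in\{\pm1\}^q$, there are $C^\infty$ functions $\Psi_0,\dots,\Psi_T:\R^d\to\R$ and $\varphi_1,\dots,\varphi_T:\R^d\to\R^q$ with the properties below. We write $\Psi_{<b}=\sum_{k<b}\Psi_k$ and $\Psi=\Psi_{<T+1}$, and say that $\theta$ \emph{guesses} $x_k$ if $\widehat x_k(\theta)=x_k$.
\begin{enumerate}
\item[(i)] $|\Psi_{<b}|\le\Lambda T$ for $b\le T+1$, and $\|\nabla^j\Psi\|\le\Lambda$ for $1\le j\le p+1$. For all $\zeta_1,\dots,\zeta_T\in[-\lambda,\lambda]^q$, the function $\sum_k\langle\zeta_k,\varphi_k\rangle$ and its first $p+1$ derivatives are bounded by $\Lambda$.
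\item[(ii)] If $\theta$ does not guess $x_T$, then $\|\nabla\Psi(\theta)\|\ge1/\Lambda$.
\item[(iii)] If $\theta$ does not guess $x_k$, then $\Psi_k$ and, for $k<T$, $\varphi_{k+1}$ vanish at $\theta$ with all their derivatives.
\item[(iv)] For $b\in[T]$, the functions $\varphi_b$ and $\Psi_{<b}-\langle x_b,\varphi_b\rangle$ depend only on $x_1,\dots,x_{b-1}$.
\end{enumerate}
\end{proposition}

Bounded rewards force $J$ to be bounded on all of $\R^d$. It is therefore essential that (i) and (ii) hold globally, without a quadratic penalty at infinity.

\paragraph{Sample complexity.} For the first bound, we shrink the landscape to a length scale of about $1/B$ and a slope of about $\eps$. A bounded function then has room for about $B/\eps$ keys. Each state adds two kinds of smooth noise to the policy. A slowly varying noise of nearly unit size makes each key cost about $\eps^{-2}$ rollouts. Re-evaluations can cancel this noise. They cannot cancel the second noise, which perturbs the signal itself by about $B^{-p}$. Each key thus costs about $B^{-2p}\eps^{-2}$ re-evaluations instead.

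\begin{theorem}[Trade-off lower bound]\label{thm:lower}
Fix $p$ and $\gamma$. There is a constant $C$ such that the following holds for all small $\eps$ and all $B\in[1,\eps^{-1/p}]$. Suppose that the expected numbers of rollouts and re-evaluations of a learner are at most
\[
n=\frac{B\,\eps^{-3}}{\log^C(1/\eps)}\qquad\text{and}\qquad m=\frac{B^{1-2p}\eps^{-3}}{\log^C(1/\eps)} .
\]
Then $\E\|\nabla J(\out)\|>\eps$ on some instance with finitely many states, two actions and dimension $O(\log^2(1/\eps))$ that satisfies Assumption~\ref{asm:smooth} with $G=R_{\max}=1$.
\end{theorem}

\begin{remark}
Any lower bound above $\eps^{-3}$ must limit access to the policy or to the states, since otherwise the learner can run DEF-PG. Theorem~\ref{thm:lower} reveals the states and limits access to the policy. The next theorem imposes neither limit.
\end{remark}

For the second bound, let $\pi_\theta$ be the law of $\theta+\sqrt d\,\xi$ in every state. The coordinates of $\xi\in\R^d$ are independent, and are either all standard Gaussian or all standard logistic. The Gaussian class satisfies Assumption~\ref{asm:analytic} with $G=1$. For any fixed $p$ and large $d$, the logistic class satisfies Assumption~\ref{asm:smooth} with $G=1$.

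\begin{theorem}[Unrestricted lower bound]\label{thm:all}
Fix $\gamma$ and one of these two classes. There is a constant $C$ such that, for all small $\eps$, the following holds in a dimension $d=O(\log^2(1/\eps))$. Every learner that uses at most $\eps^{-3}/\log^C(1/\eps)$ episodes in expectation has $\E\|\nabla J(\out)\|>\eps$ on some four-state MDP with $R_{\max}=1$. The learner may know the policy class, observe entire trajectories and choose its actions by any rule.
\end{theorem}

Combining the upper and lower bounds gives our main result.

\begin{theorem}[Optimal trade-off]\label{thm:main}
For fixed $p$ and $\gamma$, equation~\eqref{eq:main} holds as $\eps\to0$, uniformly in $m\ge0$.
\end{theorem}

\begin{proof}
For the upper bound, take the smallest $B\ge B_0$ for which the re-evaluations in Theorem~\ref{thm:upper}(ii) fit the budget $m$. If there is no such $B\le\eps^{-1/p}$, use part (i).

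For the lower bound, apply Theorem~\ref{thm:lower} with the largest $B\in[1,\eps^{-1/p}]$ such that $m\le B^{1-2p}\eps^{-3}/\log^C(1/\eps)$. If there is none, the right-hand side of \eqref{eq:main} is $\widetilde O(\eps^{-3})$, and Theorem~\ref{thm:all} for the logistic class applies.
\end{proof}

\section{Related Works}

\paragraph{First-order methods under higher smoothness.}
Implicit gradient transport \citep{arnold} with normalized steps gives the exponent $3.5$ for Lipschitz Hessians \citep{cm}. \citet{fatkhullin} brought it to PG, and \citet{he} reached $3+1/p$ with several extrapolations per step. Our analysis of normalized steps follows \citet{cm}. High-order randomized differences are classical in derivative-free optimization \citep{polyak}, and the trigonometric formula behind \eqref{eq:riesz} also serves as a parameter-shift rule for quantum circuits \citep{wierichs}. Removing a bias by a rare, reweighted correction is the idea of randomized multilevel estimation \citep{rhee}.

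\paragraph{Second-order methods and trajectory reuse.}
Tracking the gradient with Hessian-vector products gives the rate $\eps^{-3}$ \citep{shen,arjevani2020,tran}. \algo{} has the form of a Hessian-corrected momentum method, with the shift rule in place of the Hessian. Theorem~\ref{thm:lower} covers second-order methods, because a re-evaluation returns all derivatives. \citet{montenegro} reach $\widetilde O(d\eps^{-2})$ trajectories, in our normalization, by reusing all past data under a uniform bound on the variance of the importance weights. The policy classes of Theorem~\ref{thm:all} admit no such bound, and the theorem shows that the assumption cannot simply be dropped.

\paragraph{Lower bounds for local convergence.}
Revealing a hard function one link at a time is the method of \citet{carmon} and \citet{arjevani2023}, and the lower bounds of \citet{paczolay} are reductions from the latter. \citet{cmo} rescale that construction to obtain the exponent $3.5$ for a bounded-variance oracle. The noise in these bounded-variance constructions is neither uniformly bounded nor uniformly smooth, so it does not come from a policy satisfying Assumption~\ref{asm:smooth}. In Theorem~\ref{thm:lower}, DEF-PG is fast on the very instances that are hard for on-policy learners.

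Periodic hard instances were used by \citet{hollender} in two dimensions. Recent preprints (arXiv:2612.39689 and arXiv:2612.42959) prove lower bounds for exact gradients in fixed dimension. Our landscape stores its progress in the pattern of a binary indexed tree \citep{fenwick}.

\paragraph{Global convergence.}
Under gradient domination, \citet{cesani} prove nearly matching bounds of order $\varepsilon^{-2}$ for reaching a performance gap $\varepsilon$. That result concerns a different criterion and a smaller class of problems, and does not determine the complexity of finding stationary points.

\section{Conclusion}

We determined, up to logarithmic factors, how the number of trajectories needed to find a stationary policy depends on the number of re-evaluations and on the smoothness of the policy. In ordinary MDPs, off-policy feedback saves a factor $\widetilde\Theta(\eps^{-1/p})$ for $p$-smooth policies. For analytic policies, an on-policy method is already nearly optimal among all learners.

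The logarithmic gaps remain open, including whether the logarithm in Theorem~\ref{thm:analytic} is necessary. Our lower bounds also fix $\gamma$, so they do not identify the optimal dependence on the horizon.

\appendix

\section{Proofs of Upper Bounds}\label{app:upper}

\subsection{Proof of Lemma~\ref{lem:shift}}

Let $\mathsf P$ be the Taylor polynomial of $\phi$ at $0$ of degree $p-1$, and let $M_p=\sup\|\phi^{(p)}\|$. Then $\|\phi(y)-\mathsf P(y)\|\le M_p|y|^p/p!$. Since $|x\pm r_k|\le(p+1)/B$ and $(p+1)^p/p!=\prod_{j=1}^p(1+1/j)^j\le e^p$,
\[
\|\mathcal E_x[\phi-\mathsf P]\|\le\frac{M_p}{p!}\left(\frac{\eta^p}\beta+\frac{(p+1)^p}{B^p}\right)\le2(e/B)^pM_p .
\]
By \eqref{eq:riesz} and $\beta=\eta B$,
\[
\mathcal E_x[\mathsf P]=\frac1B\left(\frac1\eta\int_0^\eta\mathsf P'(y)\,dy-\mathsf P'(x)\right).
\]
This has mean zero over $x$, which proves (i). In case (ii) we have $\eta\le\beta\le1$ and $\|\mathsf P''\|\le eM$ on $[0,\eta]$. Hence $\|\mathcal E_x[\mathsf P]\|\le e\beta M$. \qed

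\subsection{Proof of Proposition~\ref{prop:oracle}}

We start with a lemma that covers both versions of the algorithm. Let $\E_t$ denote expectation given the history before iteration $t$, and define the bias
\[
b_t=\E_t[D_t+C_t]-\frac{\nabla J(\theta_{t+1})-\nabla J(\theta_t)}\beta .
\]

\begin{lemma}\label{lem:conv}
Let $\|\nabla^2J\|\le L_1$ and $\bar\nu\ge\max\{\nu,\eps\}$. Set $\beta=\eps^2/(128\bar\nu^2)$ and $K=\lceil4\Delta/(\eta\eps)\rceil$. Suppose that $L_1\eta\le\eps/2$, that $\|b_t\|\le\eps/8$, and that $\widehat g(\theta_t)+D_t+C_t$ has conditional variance at most $\bar\nu^2$. Then the output is an $\eps$-FOSP, and the number of rollouts is $O(\bar\nu^2\eps^{-2}+\Delta\bar\nu^2B\eps^{-3})$.
\end{lemma}

\begin{proof}
The error $e_t=v_t-\nabla J(\theta_t)$ satisfies
\[
e_{t+1}=(1-\beta)e_t+\beta(\xi_t+b_t),
\]
where $\E_t\xi_t=0$ and $\E_t\|\xi_t\|^2\le\bar\nu^2$. Also $\E\|e_0\|^2\le\beta\bar\nu^2$. Unrolling the recursion and using the orthogonality of martingale differences gives
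\[
\E\|e_t\|\le\frac\eps8+\Big(\beta\bar\nu^2+\beta^2\bar\nu^2\sum_{i\ge0}(1-\beta)^{2i}\Big)^{1/2}\le\frac\eps8+\bar\nu\sqrt{2\beta}=\frac\eps4 .
\]
The direction $u$ satisfies $\langle\nabla J(\theta_t),u\rangle\ge\|v_t\|-\|e_t\|\ge\|\nabla J(\theta_t)\|-2\|e_t\|$. By smoothness,
\[
J(\theta_{t+1})\ge J(\theta_t)+\eta\|\nabla J(\theta_t)\|-2\eta\|e_t\|-L_1\eta^2/2 .
\]
Summing over $t$ yields $\E\|\nabla J(\out)\|\le\Delta/(\eta K)+\eps/2+\eps/4\le\eps$. The algorithm makes at most $\lceil1/\beta\rceil+4K$ rollouts.
\end{proof}

Next we bound $D_t$. Since $\alpha_{p+1-k}=\pi-\alpha_k$,
\[
\sum_k\omega_kr_k^2=\frac2{B^2}\sum_k\cos^2(\alpha_k/2)=\frac p{B^2}.
\]
Given $x$ and $k$, the vector $D_t$ has variance at most $\nu^2/2$, and its mean has norm at most $L_1r_k$. Therefore
\begin{equation}\label{eq:D}
\E_t\|D_t\|^2\le\nu^2/2+pL_1^2/B^2 .
\end{equation}

Now choose
\[
B=\max\big\{44(L_p/\eps)^{1/p},\ \sqrt{2p}\,L_1/\nu\big\},\qquad\bar\nu^2=2\nu^2 .
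\]
The variance condition of Lemma~\ref{lem:conv} follows from \eqref{eq:D} and the conditional independence of $\widehat g(\theta_t)$ and $D_t$. With $f(y)=\nabla J(\theta_t+yu)$, we have $b_t=-\E_x\mathcal E_x[f]$. Lemma~\ref{lem:shift}(i) gives $\|b_t\|\le2(e/44)^p\eps\le\eps/8$. Finally, $L_1\eta\le\beta\nu\le\eps/2$. Lemma~\ref{lem:conv} proves the proposition. \qed

\subsection{Proofs of Theorem~\ref{thm:analytic} and Example~\ref{ex:analytic}}\label{app:analytic}

\begin{proof}[Proof of Theorem~\ref{thm:analytic}]
Let $\rho=\sqrt{(1-\gamma)/2}/G$, fix a real $\theta$, and take $\|\zeta\|<\rho$. The expected reward at step $h$ is an integral that contains $h+1$ policy factors. Replace each factor by $\pi_{\theta+\zeta}$ and integrate the modulus from the last action to the first. The result is at most $R_{\max}e^{(h+1)(1-\gamma)/2}$. By Cauchy's formula and Fubini's theorem, the integral is holomorphic in $\zeta$. Since $\gamma\le e^{-(1-\gamma)}$, the discounted series converges uniformly, and
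\[
|J(\theta+\zeta)|\le\frac{R_{\max}e^{1/2}}{1-e^{-(1-\gamma)/2}}\le\frac{5R_{\max}}{1-\gamma}.
\]
The norm of a symmetric multilinear form on $\R^d$ is attained on the diagonal. Cauchy's estimate along real directions therefore gives, for all $j\ge1$,
\[
\|\nabla^{j+1}J\|\le\frac{5R_{\max}(j+1)!}{(1-\gamma)\rho^{j+1}}=\frac52\,\nu\,(j+1)!\,\rho^{-j}=:L_j .
\]
Take $p=\lceil\ln(3\nu/\eps)\rceil$. Using $(p+1)!\le(p+1)^p$, we get $(L_p/\eps)^{1/p}\le e(p+1)/\rho$. Also $L_1=5\nu/\rho$. By Propositions~\ref{prop:var} and~\ref{prop:oracle}, the number of rollouts is $O(\nu^2\eps^{-2}+\Delta\nu^2p\rho^{-1}\eps^{-3})$, which is the stated bound.
\end{proof}

\begin{proof}[Verification of Example~\ref{ex:analytic}]
We use $1/\cos y\le e^{y^2}$ for $|y|\le1$.

(a) Write $f_a=f_{\theta+\zeta}(s,a)$. Since $|\operatorname{Im}f_a|\le G\|\zeta\|<1$, we have
\[
\operatorname{Re}\sum_ae^{f_a}\ge\cos(G\|\zeta\|)\sum_a|e^{f_a}| .
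\]
So the softmax is holomorphic and $\sum_a|\pi_{\theta+\zeta}(a\mid s)|\le1/\cos(G\|\zeta\|)$. The second moment of the score is the variance of $\nabla f_\theta(s,a)$, which is at most $G^2$.

(b) The integral of the modulus is $\exp(\|\operatorname{Im}\mu_{\theta+\zeta}(s)\|^2/(2\sigma^2))$. The second moment of the score is the squared Frobenius norm of the Jacobian of $\mu_\theta/\sigma$, which is at most $G^2$.

(c) The integral of the modulus is $(\cos(2\operatorname{Im}\zeta))^{-1/2}$, and the score has second moment $2$.

For the networks, compactness gives a complex neighborhood of $[-c,c]^d$ on which the output is holomorphic in the weights, with a gradient bounded uniformly over inputs. The map $\theta\mapsto(c\tanh\theta_i)_i$ sends a thin strip around $\R^d$ into this neighborhood and is Lipschitz there.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

Assumption~\ref{asm:smooth} gives $\|\nabla^j\log P_\theta(\tau)\|\le|\tau|G^j$ for $1\le j\le p+1$. Fa\`a di Bruno's formula has at most $j!$ terms, so
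\[
\|\nabla^jP_\theta(\tau)\|\le j!\,(G|\tau|)^jP_\theta(\tau).
\]
Since $|R(\tau)|\le R_{\max}|\tau|$ and $|\tau|$ is geometric, $L_1$ and $L_p$ are $O(1)$. Part (i) follows from Propositions~\ref{prop:var} and~\ref{prop:oracle}.

For part (ii), let $|y|\le(p+1)/B\le(1-\gamma)/(4G)$. Then $P_{\theta+yu}(\tau)/P_\theta(\tau)\le e^{(1-\gamma)|\tau|/4}$. Hence all derivatives of $\phi_\tau$ of order at most $p$ are bounded by
\[
M(\tau)=R_{\max}|\tau|\,(p+1)!\,(1+G|\tau|)^{p+1}e^{(1-\gamma)|\tau|/4}.
\]
We have $\E M(\tau)^2=O(1)$, because $\Pr(|\tau|>h)\le e^{-(1-\gamma)h}$.

Take $\varrho=B^{-2p}$. The correction is unbiased, so $b_t=0$. For any choice of $\bar\nu\ge1$ in Lemma~\ref{lem:conv}, we have $\beta\le\eps\le B^{-p}$. Lemma~\ref{lem:shift}(ii) then gives
\[
\E_t\|C_t\|^2\le\frac{(2e^p+e)^2B^{-2p}}\varrho\,\E M(\tau)^2=O(1).
\]
Together with \eqref{eq:D}, this shows that a constant $\bar\nu$ satisfies the variance condition. For small $\eps$, also $L_1\eta\le L_1\beta\le\eps/2$. Lemma~\ref{lem:conv} gives $O(B\eps^{-3})$ rollouts. The expected number of re-evaluations is at most $(2p+1)\varrho K=O(B^{1-2p}\eps^{-3})$. \qed

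\section{Proofs of the Lower Bounds}\label{app:lower}

\subsection{Proof of Proposition~\ref{prop:landscape}}

We first build a function $F(t,y)$ of a scalar clock $t$ and of $O(\lambda)$ registers in $\R^q$. Advancing the clock increases $F$ only if a register holds the current key. The value earned by old keys is handed over to later ones, so that registers can be reused. We then make the function bounded by repeating it periodically.

Fix a nondecreasing $C^\infty$ function $H$ with $H=0$ on $(-\infty,0]$, $H=1$ on $[1,\infty)$ and $H'\le2$. Let $Q(t)=\int_{-\infty}^tH$.

\paragraph{The clock.} For $k\in[T]$, let $w_k$ be the largest power of two that divides $k$. For all other integers $k$, let $w_k=1$. Define $t_1=0$ and $t_{k+1}=t_k+w_k$ for $k\in\mathbb Z$, and call $[t_j,t_{j+1})$ \emph{phase} $j$. Put
\[
\kappa_k(t)=H(t-t_k)-H(t-t_{k+1}),\quad
S_k(t)=\frac1{w_k}\int_{t_k}^{t_{k+1}}H(t-r)\,dr,\quad
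W_k=\kappa_{k-1}+\kappa_k+\kappa_{k+1}.
\]
These functions have the following properties.
\begin{itemize}
\item In phase $j$, only $\kappa_{j-1}$ and $\kappa_j$ can be nonzero. They are nonnegative and sum to one.
\item $S_k'=\kappa_k/w_k$ and $S_k\ge S_{k+1}$. Moreover, $S_k=0$ before phase $k$ and $S_k=1$ after phase $k+1$.
\item $W_k=1$ in phases $k$ and $k+1$, and $W_k=0$ outside phases $k-1,\dots,k+2$. Also $\sum_k|W_k'|\le4$.
\end{itemize}

The \emph{parent} of $k\in[T-1]$ is $k^+=k+w_k\le T$. The children of $k$ are the numbers $k-2^i$ with $2^i<w_k$. Define
\[
h_k=w_k+\sum_{i:\,i^+=k}h_i,\qquad V_k=h_k(S_k-S_{k^+})\ \ (k<T),\qquad V_T=h_TS_T .
\]
By induction, $h_k=w_k(1+\frac12\log_2w_k)\le2\lambda w_k$. Thus $0\le V_k\le2\lambda T$ and $t_{T+1}=h_T\le2\lambda T$.

\paragraph{The registers.} The vector $y$ contains one register in $\R^q$ for each value taken by $(w_k,(k/w_k)\bmod8)$, $k\in[T]$. Let $y^k$ be the register assigned to $k$. There are $O(\lambda)$ registers, so $(t,y)$ has dimension $d_0=O(\lambda^2)$. For $k\in[T]$ and $r\ge0$, define
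\[
\Gamma_k^r=\prod_{i=1}^qH(x_{k,i}y_i^k-r),\qquad
\Phi_k=\frac1{2q}\sum_{i=1}^q\big(1+\tanh(x_{k,i}y_i^k)\big),
\]
and set $\Gamma_0^0=1$. All these functions take values in $[0,1]$. With $c=1/(32\lambda q)$, let
\begin{align*}
A_k&=\frac1{96}\,W_k(t)\,\Gamma_k^0\sum_{l\in[T]:\,|l-k|\le1}\Phi_l&&(0\le k\le T),\\
F_0&=t/2-Q(t)-c\sum_iQ(|y_i|-2)+A_0,\\
F_k&=\int_0^{V_k(t)}\Gamma_k^{1+r}\,dr+A_k&&(1\le k\le T),
\end{align*}
and $F=\sum_{k=0}^TF_k$. The sum in $F_0$ runs over all coordinates of $y$, and we call that term the confinement.

For $l<T$, the terms that involve $x_l$ vanish outside phases $l-2,\dots,l+w_l+2$. Two indices that share a register have the same $w_l$ and differ by at least $8w_l$. The index $T$ has its own register. Hence, \emph{in each phase, each register is used by at most one key}.

\begin{lemma}\label{lem:F}
Let $R=2\lambda T+2$.
\begin{enumerate}
\item[(a)] Wherever $\Gamma_T^0=0$, some partial derivative of $F$ has absolute value at least $c$.
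\item[(b)] If a coordinate $z_i$ of $(t,y)$ satisfies $|z_i|\ge R$, then $\sign(z_i)\,\partial_iF\le0$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $k\in[T]$, put
\[
g_k=\Gamma_k^{1+V_k(t)},\qquad a_k=\frac1{w_k}\Big(g_kh_k-\sum_{i:\,i^+=k}g_ih_i\Big).
\]
Set $a_k=1$ for $k\le0$ and $a_k=0$ for $k>T$. We have $\sum_{k\le0}\kappa_k=1-H(t)$ and $|\partial_t\sum_kA_k|\le4\cdot3/96$. So in phase $j$,
\begin{equation}\label{eq:clock}
\Big|\partial_tF-\Big(\kappa_{j-1}a_{j-1}+\kappa_ja_j-\frac12\Big)\Big|\le\frac18 .
\end{equation}
If $\Gamma_k^0<1$, then $g_k=0$ and $a_k\le0$. In all cases, $a_k\ge1-2\lambda(1-g_k)$ for $k\in[T]$.

(a) Suppose that $\Gamma_T^0=0$ and that every partial derivative has absolute value below $c$. Let $j$ be the phase. If $j\le0$, then \eqref{eq:clock} gives $\partial_tF\ge3/8$. If $j>T$, or if $j\in[T]$ and both $\Gamma_{j-1}^0$ and $\Gamma_j^0$ are below one, it gives $\partial_tF\le-3/8$. So $j\in[T]$ and $\Gamma_k^0=1$ for some $k\in\{j-1,j\}$. For this $k$, also $W_k(t)=1$.

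Take any $l\in\{j-1,j\}\cap[T]$ and write $u_i=x_{l,i}y_i^l$. No other key uses this register in phase $j$. Hence every term of $F$ except the confinement is nondecreasing in $u_i$. If $u_i\le-3$, the confinement contributes $c$ to $\partial F/\partial u_i$. If $-3<u_i\le2$, its contribution is nonnegative, and $A_k$ contributes at least $1/(192q\cosh^23)$, which exceeds $c$ for large $\lambda$. Both cases are excluded. So all $u_i>2$ and $\Gamma_l^1=1$.

The confinement always contributes at least $-c$. The derivative of the integral in $F_l$ with respect to each $u_i$ is therefore below $2c$. The sum of these $q$ derivatives is
\[
-\int_0^{V_l(t)}\partial_r\Gamma_l^{1+r}\,dr=\Gamma_l^1-g_l=1-g_l .
\]
Thus $1-g_l\le2cq=1/(16\lambda)$, and $a_l\ge7/8$. Since $a_0=1$, both $a_{j-1}$ and $a_j$ are at least $7/8$. Now \eqref{eq:clock} gives $\partial_tF\ge1/4$, a contradiction.

(b) For the clock, the claim follows from \eqref{eq:clock}, since all $\kappa_k$ with $k\le T$ vanish for $t\ge R$. For a register coordinate with $|y_i|\ge R$, all the functions $\Gamma_k^r$ that occur in $F$ have zero derivative in $y_i$. The confinement pulls inward with slope $c$. The hyperbolic tangents contribute at most $\cosh^{-2}R<c$.
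\end{proof}

\paragraph{Making the function bounded.} Let $d=2d_0$. Write $\theta=8R\mathbf m+z$ with $\mathbf m\in\mathbb Z^d$ and $z\in[-4R,4R)^d$. If at least $d_0$ entries of $\mathbf m$ are even, let $\varsigma=1$ and let $\Pi$ select the first $d_0$ such coordinates. Otherwise, let $\varsigma=-1$ and let $\Pi$ select the first $d_0$ coordinates with odd entries. For a function $f$ on $\R^{d_0}$, define
\[
(\mathcal Wf)(\theta)=\varsigma\,\chi(z)f(\Pi z),\qquad\chi(z)=\prod_{i=1}^dH(3-|z_i|/R).
\]
Let $\psi:\R\to\R$ satisfy $\psi(0)=0$ and
\[
\psi'(8Rk+r)=-(-1)^k\sign(r)H(|r|-R)\qquad(k\in\mathbb Z,\ |r|\le4R).
\]
This function is smooth, periodic and bounded by $8R$. Define
\[
\Psi_0=\mathcal WF_0+K_0\sum_{i=1}^d\psi(\theta_i),\qquad
\Psi_k=\mathcal WF_k\ \ (k\ge1),\qquad
\varphi_{b,i}=\mathcal W\Big[\frac{W_{b-1}\Gamma_{b-1}^0\tanh y_i^b}{192q}\Big],
\]
where $K_0=1+\sup\|\nabla\mathcal WF\|$, with the supremum over all points and all keys. Let $\widehat x_k(\theta)$ be the sign pattern of the register $y^k$ in $\Pi z$, with $\sign(0)=1$.

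\paragraph{Property (i).} At any point, only $O(\lambda)$ of the $F_k$ are nonzero. Their partial derivatives of orders $1,\dots,p+1$ are bounded by a power of $\lambda$. For the integral in $F_k$, there are two cases. A derivative in $y$ alone has a bounded integrand supported on a unit interval. Any other derivative is a derivative of $V_k'\Gamma_k^{1+V_k}$, and the derivatives of $V_k$ of orders $1,\dots,p+1$ are $O(\lambda)$.

On the support of $\chi$, every partial sum of the $F_k$ is at most $T\lambda^{O(1)}$ in absolute value. Each derivative of $\chi$ carries a factor $1/R\le1/T$. The product rule and $d=O(\lambda^2)$ now give $K_0\le\lambda^{O(1)}$ and the bounds on $\Psi$ and $\Psi_{<b}$. At most four of the $\varphi_b$ are nonzero at any point, which gives the last bound in (i).

\paragraph{Property (ii).} If some $|z_i|>2R$, then $|\psi'(\theta_i)|=1$ and $|\partial_i\Psi|\ge1$. Otherwise $\chi=1$ and $\nabla\chi=0$. For each selected coordinate $i$,
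\[
\varsigma\,\partial_i\Psi=\partial_{z_i}F(\Pi z)-K_0\sign(z_i)H(|z_i|-R).
\]
By Lemma~\ref{lem:F}(b), the two contributions never have opposite signs. If $\theta$ does not guess $x_T$, then $\Gamma_T^0=0$, and Lemma~\ref{lem:F}(a) gives $\|\nabla\Psi(\theta)\|\ge c\ge1/\Lambda$.

\paragraph{Properties (iii) and (iv).} If $\theta$ does not guess $x_k$, then $x_{k,i}y_i^k\le0$ for some $i$. So every $\Gamma_k^r$ vanishes with all its derivatives, which proves (iii). The functions $F_0,\dots,F_{b-1}$ involve no key after $x_b$. They involve $x_b$ only through $\Phi_b=\frac12+\frac1{2q}\sum_ix_{b,i}\tanh y_i^b$ in $A_{b-1}$. This proves (iv). \qed

\subsection{Keys are discovered one at a time}

From now on, $\lambda=\lceil\log_2(1/\eps)\rceil$ and the keys are independent and uniform. Consider an experiment in which a learner makes at most $2^{5\lambda}$ queries, each located at a point of the landscape. Its output counts as a last, unanswered query. Each query has a cost in $[0,1]$, and the total cost is less than $T$. A query belongs to \emph{block} $b$ if the total cost of the earlier queries lies in $[b-1,b)$. Each block therefore costs at most $2$. A query in block $b$ is \emph{premature} if it guesses some $x_k$ with $k\ge b$.

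\begin{lemma}\label{lem:progress}
Suppose that there is a second, \emph{truncated} experiment with two properties.
\begin{enumerate}
\item[(a)] It can be coupled with the original so that the two agree until a premature query has been chosen.
\item[(b)] For each $b$ and all keys, its transcript up to the end of block $b$ has a likelihood ratio with respect to a reference law that does not depend on $x_b$. Under the reference law, this ratio has second moment at most $e^2$.
\end{enumerate}
Then the output of the original experiment guesses $x_T$ with probability at most $e\,2^{-3\lambda}$.
\end{lemma}

\begin{proof}
Let $E_b$ be the event that some query in blocks $1,\dots,b$ guesses $x_b$. Under the reference law, the queries are independent of $x_b$, so $E_b$ has probability at most $2^{5\lambda-q}=2^{-11\lambda}$. By the Cauchy--Schwarz inequality, its probability in the truncated experiment is at most $e\,2^{-11\lambda/2}$. A union bound over $b\le4^\lambda$ bounds the probability of a premature query. By (a), this probability is the same in both experiments. An output that guesses $x_T$ is premature.
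\end{proof}

For both theorems, it suffices to treat deterministic budgets and to show that $\|\nabla J(\out)\|\ge4\eps$ with probability $1-o(1)$ on a random instance. Indeed, we may stop a learner when it exceeds ten times one of its expected budgets. By Markov's inequality, this happens with probability at most $1/5$, and the factor ten is absorbed by increasing $C$. The original learner then has $\E\|\nabla J(\out)\|\ge4\eps(4/5-o(1))>\eps$ on average, and hence on some instance.

\subsection{Proof of Theorem~\ref{thm:lower}}

\paragraph{The instance.} Set
\[
\delta=4\Lambda\eps,\qquad\ell=\max\{1/B,\ (\delta\Lambda^5)^{1/p}\},\qquad\sigma=\frac{\ell^p}{\delta\Lambda^3}\ge\Lambda^2 .
\]
For small $\eps$, we have $\eps\le1/B\le\ell\le\min\{1,4\Lambda^6/B\}$. Let $T$ be the largest power of two not exceeding $1/(\delta\ell\Lambda^2)$. Then $2\le T\le4^\lambda$.

For each $z\in[2^{10\lambda}]$, draw $\xi_z=(\xi_{z,0},\dots,\xi_{z,2d})$ and $\zeta_{z,1},\dots,\zeta_{z,T}\in\R^q$. All entries are independent standard Gaussians clipped to $[-\lambda,\lambda]$. They are drawn once and form part of the policy. Define
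\[
N_z(\theta)=\Lambda^{-3}\Big(\xi_{z,0}+\sum_{i=1}^d(\xi_{z,i}\cos\theta_i+\xi_{z,d+i}\sin\theta_i)\Big)+\delta\ell\sigma\sum_{k=1}^T\langle\zeta_{z,k},\varphi_k(\theta/\ell)\rangle .
\]
The initial state $(z,\iota)$ is uniform on $[2^{10\lambda}]\times\{\pm1\}$. The action $a\in\{\pm1\}$ earns reward $a$ and leads to an absorbing state, where the reward is zero and the policy is uniform. In the initial state,
\[
\pi_\theta(a\mid z,\iota)=\frac{1+af(\theta;z,\iota)}2,\qquad f(\theta;z,\iota)=\delta\ell\,\Psi(\theta/\ell)+\iota N_z(\theta).
\]

By Proposition~\ref{prop:landscape}(i), the first term of $f$ is bounded by $\delta\ell\Lambda T\le1/\Lambda$, and its first $p+1$ derivatives by $\delta\Lambda\ell^{-p}\le1/\Lambda$. The two parts of $N_z$ and their first $p+1$ derivatives are bounded by $\lambda(2d+1)\Lambda^{-3}\le1/\Lambda$ and by $\delta\sigma\Lambda\ell^{-p}=\Lambda^{-2}$, respectively. For small $\eps$, the chain rule applied to $\log(1+af)$ gives Assumption~\ref{asm:smooth} with $G=1$.

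Averaging over $\iota$ cancels the noise, so $J(\theta)=\delta\ell\,\Psi(\theta/\ell)$. Thus $\|\nabla J(\theta)\|\ge4\eps$ unless $\theta/\ell$ guesses $x_T$.

\paragraph{Reduction to Gaussian observations.} Since $n\le2^{4\lambda}$, with probability $1-o(1)$ no label $z$ is drawn twice and no entry attached to a drawn label was clipped. Up to this error, each rollout receives its own independent, unclipped Gaussian entries. By symmetry, $\iota$ can be absorbed into them, so the state itself is uninformative. The learner can generate the action and the reward from the value of $f$, clipped to $[-1,1]$ if necessary.

A rollout therefore reveals $(f,\nabla f)$ at one point for a fresh label. A re-evaluation reveals all derivatives of $f$ at one point for an old label. In both cases, a query at $\theta$ is located at the point $\theta/\ell$ of the landscape.

\paragraph{The truncated experiment.} Give a rollout the cost $c_1=2\delta^2\Lambda^8$ and a re-evaluation the cost $c_2=q/\sigma^2$. Both are at most one. We have
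\[
\frac T{c_1}\ge\frac1{4\delta^3\ell\Lambda^{10}}\ge\frac{B\eps^{-3}}{\lambda^{O(1)}},\qquad
\frac T{c_2}\ge\frac{\ell^{2p-1}}{2q\delta^3\Lambda^8}\ge\frac{B^{1-2p}\eps^{-3}}{\lambda^{O(1)}} .
\]
So $nc_1+mc_2<T$ if $C$ is large enough. In block $b$, the truncated experiment replaces $\Psi$ by $\Psi_{<b}$ and keeps only the terms $k\le b$ in $N_z$. Condition (a) of Lemma~\ref{lem:progress} follows from Proposition~\ref{prop:landscape}(iii).

\paragraph{The likelihood ratio.} To check condition (b), fix $b$. Condition on the keys, the learner's randomness and all $\zeta_{z,k}$ with $k\ne b$. By Proposition~\ref{prop:landscape}(iv), every answer for the label $z$ in blocks $1,\dots,b$ is an affine function of
\[
Y_z=(\xi_z,\ \zeta_{z,b}+x_b/\sigma)\sim\mathcal N(\mu_z,I),\qquad\mu_z=(0,\ x_b/\sigma).
\]
Given the query, the coefficients of this affine function do not depend on $x_b$. Stack the $Y_z$ into a vector $Y$ with mean $\mu$. As the reference law, take the experiment in which $Y$ has mean zero.

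Orthonormalize the observed linear functionals, in order, into $e_1,e_2,\dots$. Each $e_i$ is determined by the past, and given the past, $\langle e_i,Y\rangle\sim\mathcal N(\langle e_i,\mu\rangle,1)$. The likelihood ratio is therefore
\[
\mathcal L_\mu=\exp\sum_i\Big(\langle e_i,\mu\rangle\langle e_i,Y\rangle-\tfrac12\langle e_i,\mu\rangle^2\Big).
\]
It satisfies $\mathcal L_\mu^2=\mathcal L_{2\mu}\,e^{\mathcal I}$ with $\mathcal I=\sum_i\langle e_i,\mu\rangle^2$, and $\mathcal L_{2\mu}$ has mean one under the reference law. It remains to show that $\mathcal I\le2$ on every transcript.

Each functional involves a single label. So $\mathcal I$ is a sum over $z$ of the squared norm of the projection of $\mu_z$ onto the functionals observed for $z$. There are three cases.
\begin{itemize}
\item The label is not queried in block $b$. Its functionals involve only $\xi_z$, and it contributes zero.
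\item The label is re-evaluated in block $b$. It contributes at most $\|\mu_z\|^2=c_2$.
\item The only query of the label is a rollout in block $b$. It contributes the squared Mahalanobis length of the mean shift of $(f,\nabla f)$. By Proposition~\ref{prop:landscape}(i), this shift has squared Euclidean length at most $2\delta^2\Lambda^2$. The part of $(f,\nabla f)$ due to $\xi_z$ has covariance $\Lambda^{-6}\operatorname{diag}(d+1,1,\dots,1)$ at every $\theta$. The contribution is thus at most $2\delta^2\Lambda^8=c_1$.
\end{itemize}
Hence $\mathcal I$ is at most the cost of block $b$, which is at most $2$. The second-moment bound $e^2$ persists after averaging over the learner's randomness and the other noise entries, by Jensen's inequality. Lemma~\ref{lem:progress} completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:all}}

We first check the regularity claimed before the theorem. The Gaussian class is Example~\ref{ex:analytic}(b) with $\sigma^2=k=d$. The standard logistic log-density has derivative $-\tanh(y/2)$. So the logistic score has norm at most one, and for $j\ge2$ the tensor $\nabla^j\log\pi_\theta$ is diagonal with entries $O_j(d^{-j/2})$.

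Use Proposition~\ref{prop:landscape} with $p=1$. Set $\delta=8\Lambda\eps/\gamma$ and $\ell=4\Lambda^3$, and let $T$ be the largest power of two not exceeding $1/(2\delta\ell\Lambda)$. The function $\mu(a)=\delta\ell\,\Psi(a/\ell)$ takes values in $[-1/2,1/2]$. From the initial state, the action $a\in\R^d$ leads to the state $\pm$ with probability $(1\pm\mu(a))/2$. That state pays reward $\pm1$ and leads to an absorbing state. All other rewards are zero.

Then $J(\theta)=\gamma\,\E\mu(\theta+\sqrt d\,\xi)$. For both classes, $\E\|\sqrt d\,\xi\|\le2d\le2\Lambda$. Since $\|\nabla^2\Psi\|\le\Lambda$,
\[
\|\nabla J(\theta)-\gamma\delta\nabla\Psi(\theta/\ell)\|\le\frac{2\gamma\delta\Lambda^2}\ell=\frac{\gamma\delta}{2\Lambda}.
\]
By Proposition~\ref{prop:landscape}(ii), $\|\nabla J(\theta)\|\ge\gamma\delta/(2\Lambda)=4\eps$ unless $\theta/\ell$ guesses $x_T$.

An episode with first action $a$ reveals nothing about the keys beyond one random sign with mean $\mu(a)$. Regard it as a query at $a/\ell$ with cost $c_3=2(\delta\ell\Lambda)^2$. Since $T/c_3\ge\eps^{-3}/\lambda^{O(1)}$, the total cost is below $T$ if $C$ is large enough. In block $b$, the truncated experiment replaces $\Psi$ by $\Psi_{<b}$. Condition (a) of Lemma~\ref{lem:progress} follows from Proposition~\ref{prop:landscape}(iii).

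For condition (b), the reference law uses $\Psi_{<b}-\langle x_b,\varphi_b\rangle$ in block $b$. By Proposition~\ref{prop:landscape}(iv), this law does not depend on $x_b$. The reference function is the average of $\Psi_{<b}$ over the keys $x_b$ and $-x_b$, so the reference mean also lies in $[-1/2,1/2]$. The two means differ by at most $\delta\ell\Lambda$. Each answer in block $b$ therefore has conditional $\chi^2$-divergence at most $\frac43(\delta\ell\Lambda)^2\le c_3$. The block contains at most $2/c_3$ answers, so the likelihood ratio has second moment at most $(1+c_3)^{2/c_3}\le e^2$. Lemma~\ref{lem:progress} completes the proof. \qed

\end{document}
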